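\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Proximal minimization in CAT$(\kappa)$ spaces via sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Esp\'{i}nola and Nicolae, found independently by Kimura and Kohsaka, on the $\Delta$-convergence of the proximal point algorithm in CAT$(\kappa)$ spaces with $\kappa>0$. The proof starts from the comparison inequality and needs neither a variational inequality for the resolvent nor the extraction of $\Delta$-convergent subsequences.
\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} looks for a minimum point of a proper, convex and lower semi-continuous function $f$ by repeatedly minimizing $f$ plus a penalty for leaving the current point:
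\[
x_{n+1}=\argmin_{y\in X}\left[f(y)+\frac{1}{\lambda_n}d(y,x_n)^2\right].
\]
In a Hilbert space, $(x_n)$ converges weakly to a minimum point whenever there is one and $\sum\lambda_n=\infty$, as Br\'{e}zis and Lions \cite{BreLio78} proved. Ba\v{c}\'{a}k \cite{Bac13} extended this to complete CAT$(0)$ spaces, where $\Delta$-convergence takes the place of weak convergence. Ohta and P\'{a}lfia \cite{OhtPal15} treated the same iteration on convex sets of diameter less than $\pi/(2\sqrt{\kappa})$ in CAT$(\kappa)$ spaces with $\kappa>0$.

A penalty adapted to positive curvature was proposed by Kimura and Kohsaka \cite{KimKoh16}. The $\Delta$-convergence of the resulting algorithm is due to Esp\'{i}nola and Nicolae \cite[Theorem 3.2]{EspNic16} and, independently, to Kimura and Kohsaka \cite[Theorem 1.2]{KimKoh17}. The two proofs have the same plan. A first variation of the penalized function yields an inequality for the resolvent. This inequality contains the factor $1+1/\cos^2(\sqrt{\kappa}\,d(x_n,x_{n+1}))$, which is bounded along the iterates so that a summation gives $f(x_n)\to\min f$. Three further results are then quoted: the existence of $\Delta$-convergent subsequences, the $\Delta$-lower semi-continuity of convex functions, and a convergence criterion of Opial type.

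In this note we replace the resolvent inequality and these three results by direct arguments. Each iterate is the projection of the preceding one onto a sublevel set of $f$, which gives Fej\'{e}r monotonicity. Comparing $x_{n+1}$ with one point of the segment from $x_n$ to a minimum point gives $f(x_n)\to\min f$, with a rate. Projecting once more onto sublevel sets shows that all subsequences have the same asymptotic center, and this is the definition of $\Delta$-convergence. Curvature is needed only for two basic facts about projections and asymptotic centers. They involve neither $f$ nor the penalty, and we prove both at once in Lemma \ref{lemma-max}.

Each of these devices has been used before. Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL15} viewed Euclidean proximal steps as projections onto sublevel sets in order to prove that proximal sequences are self-contracted; see Ohta \cite[Section 4.2]{Oht20} for geodesic spaces. The comparison with a point of a segment is familiar from the analysis of gradient methods, for instance in Nesterov \cite{Nes13}. Locating an asymptotic center by projecting it onto a convex set is an argument used in CAT$(0)$ spaces by Dhompongsa, Kirk and Panyanak \cite{DhoKirPan07}, and it is close to the usual proof of $\Delta$-lower semi-continuity \cite[Lemma 3.1]{Bac13}. Our contribution is to combine them into a direct proof of the theorem.

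\section{Preliminaries}

We refer to \cite{Bri99} for the definition of CAT$(\kappa)$ spaces. Throughout, $(X,d)$ is a complete CAT$(\kappa)$ space with $\kappa>0$ in which all distances are less than $\pi/(2\sqrt{\kappa})$. The diameter is allowed to equal $\pi/(2\sqrt{\kappa})$. Any $y,z\in X$ are joined by a unique geodesic segment, and for $t\in[0,1]$ we write $(1-t)y+tz$ for its point at distance $t\,d(y,z)$ from $y$. Convexity of sets and functions refers to these segments. The sublevel sets of a convex, lower semi-continuous function are convex and closed.

For a sequence $(u_n)$ in $X$ and $y\in X$, put $r(y,(u_n))=\limsup_{n\to\infty}d(y,u_n)$. A point minimizing $r(\cdot,(u_n))$ over $X$ is called an {\it asymptotic center} of $(u_n)$. A sequence {\it $\Delta$-converges} to $x$ if each of its subsequences has $x$ as its only asymptotic center.

The penalty of Kimura and Kohsaka, normalized as in \cite{EspNic16}, is
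\[
\Psi_x(y)=\frac{1}{\kappa}\,\psi\left(\sqrt{\kappa}\,d(y,x)\right),\qquad \psi(s)=\frac{1}{\cos s}-\cos s=\frac{\sin^2 s}{\cos s},\quad s\in[0,\pi/2).
\]
Note that $\psi$ is strictly increasing. If $f:X\to(-\infty,\infty]$ is proper (not identically $\infty$), convex and lower semi-continuous, then for all $x\in X$ and $\lambda>0$ the function $f+\Psi_x/\lambda$ has exactly one minimum point \cite[Theorem 4.2]{KimKoh16}, the value at $x$ of the {\it resolvent} of $f$. This fact serves only to define the algorithm and plays no part in the convergence proof.

Replacing $d$ by $\sqrt{\kappa}\,d$ and $\lambda$ by $\kappa\lambda$ turns $X$ into a CAT$(1)$ space without changing resolvents, convexity or asymptotic centers. For the rest of this section we therefore take $\kappa=1$. If $u,y,z\in X$, $c=d(y,z)>0$ and $t\in[0,1]$, then
\begin{equation}\label{ineq-CAT}
\sin((1-t)c)\cos d(y,u)+\sin(tc)\cos d(z,u)\le \sin c\,\cos d((1-t)y+tz,u).
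\end{equation}
This is the CAT$(1)$ inequality written out. Indeed, on the unit sphere of $\mathbb{R}^3$ the cosine of the distance is the inner product, and the comparison point of $(1-t)y+tz$ is $(\sin((1-t)c)\,\overline{y}+\sin(tc)\,\overline{z})/\sin c$.

The next lemma records two standard facts (see \cite[Propositions 3.5 and 4.1]{EspFer09}). We give a joint proof, which begins with the usual midpoint argument, as in \cite[Theorem 4.1]{KimKoh17}.

\begin{lemma}\label{lemma-max}
Let $\kappa=1$.
\begin{itemize}
\item[(i)] A sequence $(u_n)$ with $r(y,(u_n))<\pi/2$ for some $y\in X$ has exactly one asymptotic center.
\item[(ii)] If $C\subseteq X$ is nonempty, closed and convex, then each $u\in X$ has exactly one nearest point $P_Cu$ in $C$, and $d(P_Cu,z)\le d(u,z)$ for all $z\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $C=X$ in (i) and $u_n=u$ for all $n$ in (ii). In both cases we have to maximize over $C$ the $1$-Lipschitz function
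\[
\varphi(y)=\cos r(y,(u_n))=\liminf_{n\to\infty}\cos d(y,u_n),
\]
and $\mu=\sup_C\varphi$ lies in $(0,1]$. For $y,z\in C$ with $c=d(y,z)>0$, taking lower limits in \eqref{ineq-CAT} and using the convexity of $C$ gives
\begin{equation}\label{ineq-phi}
\sin((1-t)c)\,\varphi(y)+\sin(tc)\,\varphi(z)\le\mu\sin c.
\end{equation}
For $t=1/2$ this reads $\varphi(y)+\varphi(z)\le2\mu\cos(c/2)$. Hence a maximizing sequence is Cauchy, and its limit $p\in C$ satisfies $\varphi(p)=\mu$. For $z\in C\setminus\{p\}$, inequality \eqref{ineq-phi} with $y=p$ gives
\[
\varphi(z)\le\mu\lim_{t\searrow0}\frac{\sin c-\sin(c-tc)}{\sin(tc)}=\mu\cos d(p,z)<\mu.
\]
So $p$ is the only maximum point, and in case (ii) we have $\cos d(u,z)\le\cos d(p,z)$ for all $z\in C$.
\end{proof}

\section{Main result}

Given $x_0\in X$ and positive numbers $\lambda_n$, the proximal point algorithm for $f$ is
\begin{equation}\label{alg-ppa}
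x_{n+1}=\argmin_{y\in X}\left[f(y)+\frac{1}{\lambda_n}\Psi_{x_n}(y)\right],\qquad n\ge0.
\end{equation}
The following is \cite[Theorem 3.2]{EspNic16}, with unchanged hypotheses and conclusion.

\begin{theorem}\label{thm-main}
Let $\kappa>0$ and let $X$ be a complete CAT$(\kappa)$ space in which all distances are less than $\pi/(2\sqrt{\kappa})$. Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, with a nonempty set $M$ of minimum points. If $x_0\in X$, $\lambda_n>0$ and $\sum_{n\ge0}\lambda_n=\infty$, then the sequence \eqref{alg-ppa} $\Delta$-converges to a point of $M$.
\end{theorem}

\begin{proof}
After rescaling, $\kappa=1$. By \eqref{alg-ppa}, $f(x_{n+1})$ is finite and
\begin{equation}\label{ineq-def}
f(x_{n+1})+\frac{1}{\lambda_n}\psi(d(x_{n+1},x_n))\le f(y)+\frac{1}{\lambda_n}\psi(d(y,x_n))\qquad\text{for all }y\in X.
\end{equation}

\medskip\noindent
{\it Step 1: for every $z\in M$, the sequence $(d(x_n,z))$ is nonincreasing.}
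If $f(y)\le f(x_{n+1})$, then \eqref{ineq-def} forces $d(x_{n+1},x_n)\le d(y,x_n)$. Thus $x_{n+1}$ is the point nearest to $x_n$ in the sublevel set $\{f\le f(x_{n+1})\}$. This set contains $z$, so $d(x_{n+1},z)\le d(x_n,z)$ by Lemma \ref{lemma-max}(ii).

\medskip\noindent
{\it Step 2: $f(x_n)\to\min f$.}
Fix $z\in M$ and put $e_n=f(x_n)-f(z)$, $D=d(x_0,z)$ and $K=D^2/\cos D$. For $t\in[0,1]$, the point $y=(1-t)x_n+tz$ satisfies $d(y,x_n)\le tD$ by Step 1, and so $\psi(d(y,x_n))\le Kt^2$. By \eqref{ineq-def} and the convexity of $f$,
\[
e_{n+1}\le(1-t)e_n+\frac{Kt^2}{\lambda_n},
\]
where $0\cdot\infty=0$ in case $e_0=\infty$. Let $\sigma_0=0$ and $\sigma_{n+1}=\sigma_n+\lambda_n$. The choice $t=1-\sigma_n^2/\sigma_{n+1}^2$, for which $t\le2\lambda_n/\sigma_{n+1}$, gives
\[
\sigma_{n+1}^2e_{n+1}\le\sigma_n^2e_n+4K\lambda_n.
\]
Summing, we get $\sigma_n^2e_n\le4K\sigma_n$. Hence $0\le e_n\le4K/\sigma_n\to0$.

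\medskip\noindent
{\it Step 3: all subsequences have the same asymptotic center, and it lies in $M$.}
Let $(u_n)$ be a subsequence of $(x_n)$. Since $r(z,(u_n))\le D<\pi/2$, it has a unique asymptotic center $p$ by Lemma \ref{lemma-max}(i). For $\eps>0$, the set $C=\{f\le\min f+\eps\}$ contains $u_n$ for all large $n$ by Step 2, and for these $n$ Lemma \ref{lemma-max}(ii) gives $d(P_Cp,u_n)\le d(p,u_n)$. Uniqueness of the asymptotic center implies $p=P_Cp\in C$. As $\eps$ is arbitrary, $p\in M$.

In particular, the asymptotic center $x$ of the whole sequence lies in $M$. By Step 1, both $(d(x,x_n))$ and $(d(p,x_n))$ converge, so
\[
r(x,(u_n))=r(x,(x_n))\le r(p,(x_n))=r(p,(u_n)).
\]
By uniqueness again, $p=x$. Therefore $(x_n)$ $\Delta$-converges to $x\in M$.
\end{proof}

\begin{remark}
In the original scale, Step 2 shows that for $z\in M$ and $n\ge1$,
\[
f(x_n)-\min f\le\frac{4\,d(x_0,z)^2}{\cos\left(\sqrt{\kappa}\,d(x_0,z)\right)\,\sum_{k=0}^{n-1}\lambda_k}.
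\]
This is the order of convergence obtained in \cite[Theorem 1.2(i)]{KimKoh17}.
\end{remark}

\begin{remark}
The proof applies to any strictly increasing $\psi:[0,\pi/2)\to\mathbb{R}$ with $\psi(s)-\psi(0)=O(s^2)$ as $s\searrow0$, and to any sequence satisfying \eqref{ineq-def}. Indeed, after subtracting a constant we have $\psi(0)=0$, and for each $D<\pi/2$ there is then a $K$ with $\psi(tD)\le Kt^2$ for all $t\in[0,1]$. Nothing else about $\psi$ was used. Thus the same argument covers the penalty $s^2$ of \cite{OhtPal15}, the penalties $1/\cos s$ and $-\cos s$ mentioned in \cite{EspNic16}, and the penalty $-\log\cos s$ of Kajimura and Kimura \cite{KajKim}.
\end{remark}

\end{document}
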